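# A Short Proof of the SOFAR Error Bound for Sparsity-Induced Weak Factor Models

Claude

*Autonomous unpublished manuscript*

### Abstract

This paper gives a short, self-contained proof of the estimation error bound of Uematsu and Yamagata (2023) for the *sparse orthogonal factor regression* (SOFAR) estimator of sparsity-induced weak factor (sWF) models. The idiosyncratic errors enter through one inequality, which holds in all directions and can therefore be applied to the estimated factors themselves. The second-order remainder of the original proof then never appears, and neither does the quadratic inequality needed to handle it. The argument also proves more. The restriction linking the factor strengths to the sample size is removed, the rates improve by at least the ratio of the strongest signal eigenvalue to the weakest, and the errors may depend on the factors. The corresponding bound for the principal components (PC) estimator follows from the same calculation.

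**Keywords.** Sparsity-induced weak factor models, SOFAR estimator, Estimation error bound, Sparse spectral norm.

## 1 Introduction

The approximate factor model of Chamberlain and Rothschild (1983) describes $N$ series, observed over $T$ periods, by a small number $r$ of latent factors. The classical theory of the PC estimator, as in Bai (2003), lets all $r$ signal eigenvalues grow like $N$. Uematsu and Yamagata (2023), hereafter UY, let the $k$th factor load on only $N_k=N^{\alpha_k}$ series, where $1\ge\alpha_1\ge\dots\ge\alpha_r>0$. They estimate this model by the $\ell_1$-penalized SOFAR method of Uematsu et al. (2019).

### 1.1 The SOFAR error bound

Let the $T\times N$ data matrix be

$$
\mathbf X=\mathbf F^0\mathbf B^{0\prime}+\mathbf E, \tag{1}
$$

with factors $\mathbf F^0$, sparse loadings $\mathbf B^0$ and errors $\mathbf E$. Put $T=N^\tau$, $n=N\wedge T$ and $\ell_n=\log(N\vee T)$. The main theorem of UY, their Theorem 2, concerns the SOFAR estimator $(\widehat{\mathbf F},\widehat{\mathbf B})$ with a penalty of order $(T\ell_n)^{1/2}$. It states that, with probability at least $1-O((N\vee T)^{-\nu})$ for a fixed $\nu>0$,

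$$
T^{-1/2}\|\widehat{\mathbf F}-\mathbf F^0\|_{\mathrm F}\lesssim N_1^{1/2}K_n,\qquad
N_1^{-1/2}\|\widehat{\mathbf B}-\mathbf B^0\|_{\mathrm F}\lesssim T^{1/2}K_n,\qquad
K_n=\frac{N_1\ell_n^{1/2}}{N_r(N_r\wedge T)}, \tag{2}
$$

provided that

$$
\alpha_1+(1\vee\tau)/2<3\alpha_r/2+\tau/2. \tag{3}
$$

### 1.2 Contributions

UY control the correlation between the errors and the *true* factors, so they must expand the estimator around $\mathbf F^0$. This leaves the remainder $\operatorname{tr}\mathbf E(\widehat{\mathbf B}-\mathbf B^0)(\widehat{\mathbf F}-\mathbf F^0)'$. Bounding it leads to a quadratic inequality in two unknowns, and condition (3) is what makes that inequality informative.

We use instead the single inequality

$$
\|\mathbf E\mathbf v\|_2\le c_0\big(T^{1/2}\|\mathbf v\|_2+\ell_n^{1/2}\|\mathbf v\|_1\big)\quad\text{for all }\mathbf v\in\mathbb R^N, \tag{4}
$$

which comes from one union bound. It controls the correlation between the errors and the *estimated* factors, so no remainder arises, and the penalty pays for its $\ell_1$ term. The two proofs compare as follows.

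| Step | UY | This paper |
|---|---|---|
| Control of $\mathbf E$ | Three concentration bounds, each treating short and long lags separately (their Lemma 1) | Inequality (4), with all lags treated together (Lemma 1) |
| Expansion of the estimation error | Three terms, including the remainder | Two terms |
| Passage to factors and loadings | Their Lemma 3, which imports a proof from Uematsu et al. (2019) | One eigenvector estimate, proved in full (Lemma 2) |
| Final step | A quadratic inequality, solved under (3) (their Section C) | Division by the norm of the error |

We obtain (2) without condition (3) and with an additional factor $N_r/N_1$ on the right-hand sides.

We also settle a point of normalization. The proof in UY treats the true parameter as feasible, which requires $\mathbf F^{0\prime}\mathbf F^0=T\mathbf I_r$, whereas their Assumption 1 gives this only in expectation. Our theorem covers both readings. Lemma 3 serves this purpose alone and can be skipped under the exact normalization.

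### 1.3 Related work

The closest work is UY, and we know of no other proof of (2). Bai and Ng (2023) give simplified proofs for the PC estimator under weak loadings, with consistency up to rotation when $N/(N_rT)\to0$. Their starting point is the eigenvalue equation of that estimator, which the penalized estimator does not satisfy. Wei and Zhang (2024) recover sparse loadings by screening the PC estimates. The order $T+N_1\log N$ of our squared error for the common component is familiar from sparse low-rank denoising; see Yang et al. (2016), who study a different estimator under Gaussian noise.

The individual tools are not new. As in UY, we begin with the optimality inequality and the $\ell_1$ cancellation used for the lasso (Bickel et al., 2009). Lemma 1 combines the counting argument of Baraniuk et al. (2008) with a passage from sparse to arbitrary vectors that appears in Needell and Tropp (2009, Proposition 3.5). Lemma 2 applies the argument of Davis and Kahan (1970), in the form given by Yu et al. (2015), to the usual symmetric dilation of a rectangular matrix. Our contribution is to show that using (4) at the estimated factors reduces the analysis of SOFAR to these tools.

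### 1.4 Organization and notational remarks

Sections 2 and 3 describe the model and the estimator, Section 4 states the results, and Section 5 closes the main text. The proofs are in the Supplementary Material below. Numbered items of UY refer to their manuscript of October 2021.

The symbols $\|\cdot\|_{\mathrm F}$, $\|\cdot\|_2$ and $\|\cdot\|_1$ denote the Frobenius, spectral (or Euclidean) and entrywise $\ell_1$ norms. The $k$th columns of $\mathbf F$ and $\mathbf B$ are $\mathbf f_k$ and $\mathbf b_k$. The matrix $\mathbf E_I$ consists of the columns of $\mathbf E$ indexed by $I$. Maximum and minimum are written $\vee$ and $\wedge$. The relation $\lesssim$ hides a constant that does not depend on $n$. A random variable $Y$ is *sub-Gaussian* if the norm $\|Y\|_{\psi_2}=\inf\{s>0:\mathbb E\exp(Y^2/s^2)\le2\}$ is finite.

## 2 Sparsity-Induced Weak Factor Models

In model (1), $\mathbf F^0\in\mathbb R^{T\times r}$ is latent and $\mathbf B^0\in\mathbb R^{N\times r}$ is deterministic. As in Theorem 2 of UY, $r$ is fixed and known. Call a pair $(\mathbf F,\mathbf B)\in\mathbb R^{T\times r}\times\mathbb R^{N\times r}$ *feasible* if

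$$
\mathbf F'\mathbf F=T\mathbf I_r\quad\text{and}\quad\mathbf B'\mathbf B\text{ is diagonal}.
$$

For such a pair, $\mathbf F\mathbf B'=\sum_k\mathbf f_k\mathbf b_k'$ is a singular value decomposition (SVD) up to scaling, with singular values $T^{1/2}\|\mathbf b_k\|_2$.

## 3 Estimation

Given $\eta\ge0$, a SOFAR estimator is any solution of

$$
(\widehat{\mathbf F},\widehat{\mathbf B})\in\underset{(\mathbf F,\mathbf B)\text{ feasible}}{\arg\min}\Big\{\tfrac12\|\mathbf X-\mathbf F\mathbf B'\|_{\mathrm F}^2+\eta\|\mathbf B\|_1\Big\}. \tag{5}
$$

The choice $\eta=0$ gives the PC estimator $(\widehat{\mathbf F}_{\mathsf{PC}},\widehat{\mathbf B}_{\mathsf{PC}})$.

Problem (5) cannot determine the order or the signs of the column pairs $(\widehat{\mathbf f}_k,\widehat{\mathbf b}_k)$, so any bound such as (2) needs a convention. We order the pairs by decreasing $\|\widehat{\mathbf b}_k\|_2$, and all bounds refer to a suitable choice of signs.

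## 4 Theory

Throughout, $T=N^\tau$, the constants $\tau,\nu>0$ are arbitrary but fixed, and $n$ is large. In particular, $1\le\ell_n\le T$ and $e^{-T}=O((N\vee T)^{-\nu})$.

**Assumption 1** (Latent factors)**.** One of the following holds.

(a) The $t$th row of $\mathbf F^0$ is $(\sum_{j\ge0}\mathbf\Psi_j\boldsymbol\zeta_{t-j})'$. The entries $\zeta_{tk}$ are i.i.d. with a fixed centered sub-Gaussian law of variance one, $\sum_j\mathbf\Psi_j\mathbf\Psi_j'=\mathbf I_r$, and $\sum_j\|\mathbf\Psi_j\|_2\lesssim1$.

(b) $\mathbf F^{0\prime}\mathbf F^0=T\mathbf I_r$.

**Assumption 2** (Factor loadings)**.** The column $\mathbf b_k^0$ has $N_k=N^{\alpha_k}$ nonzero entries, where $1\ge\alpha_1\ge\dots\ge\alpha_r>0$. There are constants $d_1,\dots,d_r,\kappa>0$ such that $\mathbf B^{0\prime}\mathbf B^0=\operatorname{diag}(d_1^2N_1,\dots,d_r^2N_r)$, and $d_k^2\le(1-\kappa^{1/2})d_{k-1}^2$ whenever $\alpha_k=\alpha_{k-1}$.

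**Assumption 3** (Idiosyncratic errors)**.** The $t$th row of $\mathbf E$ is $(\sum_{j\ge0}\mathbf\Phi_j\boldsymbol\varepsilon_{t-j})'$. The entries $\varepsilon_{ti}$ are i.i.d. with a fixed centered sub-Gaussian law, and $\sum_j\|\mathbf\Phi_j\|_2\lesssim1$.

These conditions hold under Assumptions 1–3 of UY. We keep only the summability of the lag coefficients, in place of their polynomial decay, and we do not require $\mathbf E$ to be independent of $\mathbf F^0$.

Under Assumption 2, the ratio $\|\mathbf b_k^0\|_2^2/\|\mathbf b_{k-1}^0\|_2^2$ is at most $1-\kappa^{1/2}$ if $\alpha_k=\alpha_{k-1}$, and tends to zero otherwise. Hence there is a constant $\delta\in(0,1)$ such that

$$
\|\mathbf b_k^0\|_2\le(1-\delta)\|\mathbf b_{k-1}^0\|_2,\qquad k=2,\dots,r. \tag{6}
$$

### 4.1 Estimation error bound

Let $c_0$ be the constant in Lemma 1, which depends only on the constants in Assumption 3. Define

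$$
\rho_n=T^{1/2}+(N_1\ell_n)^{1/2},\qquad\gamma_n=\Big\{\frac{N(N_r\wedge T)}{N_1T}\Big\}^{1/2}.
$$

**Theorem 1** (SOFAR)**.** *Let Assumptions 1–3 hold, and let $c_0(T\ell_n)^{1/2}\le\eta\lesssim(T\ell_n)^{1/2}$. With probability at least $1-O((N\vee T)^{-\nu})$, every solution of* (5) *satisfies*

$$
\|\widehat{\mathbf F}\widehat{\mathbf B}'-\mathbf F^0\mathbf B^{0\prime}\|_{\mathrm F}
+N_r^{1/2}\|\widehat{\mathbf F}-\mathbf F^0\|_{\mathrm F}
+T^{1/2}\|\widehat{\mathbf B}-\mathbf B^0\|_{\mathrm F}\lesssim\rho_n. \tag{7}
$$

*In particular, both bounds in* (2) *hold, even with $K_n$ replaced by $(N_r/N_1)K_n$.*

**Theorem 2** (PC)**.** *Let Assumptions 1–3 hold. With probability at least $1-O((N\vee T)^{-\nu})$, the PC estimator satisfies* (7) *with $T^{1/2}+(N\ell_n)^{1/2}$ in place of $\rho_n$. In particular, it satisfies* (2) *with $K_n$ replaced by $K_n(1+\gamma_n)$.*

These statements contain Theorems 2 and 3 of UY, respectively. Neither uses condition (3).

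**Remark 1.** The lower bound on $\eta$ is also present in UY. Their statement reads $\eta\asymp(T\ell_n)^{1/2}$, and their proof takes the constant large enough to dominate the noise. Section C shows that (2) is false if the constant is allowed to be arbitrarily small.

**Remark 2.** By (7),

$$
T^{-1/2}\|\widehat{\mathbf F}-\mathbf F^0\|_{\mathrm F}\lesssim N_r^{-1/2}+\Big(\frac{N_1\ell_n}{N_rT}\Big)^{1/2},\qquad
N_1^{-1/2}\|\widehat{\mathbf B}-\mathbf B^0\|_{\mathrm F}\lesssim N_1^{-1/2}+\Big(\frac{\ell_n}{T}\Big)^{1/2}.
$$

For known $r$, SOFAR is therefore consistent whenever $\alpha_1-\alpha_r<\tau$, however small $\alpha_r>0$ may be. By comparison, (3) forces both $\alpha_r+\tau>1$ and $\alpha_1<3\alpha_r/2$.

## 5 Conclusion

The SOFAR error bound follows from one uniform inequality for the errors, one eigenvector estimate, and the optimality of the estimator. Applying the inequality at the estimated factors removes the remainder term, and with it the restriction on the exponents. Like the result of UY, ours concerns global solutions of (5). The choice of $r$ and support recovery by the adaptive estimator are separate questions that we have not treated.

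## References

Bai, J. (2003). Inferential theory for factor models of large dimensions. *Econometrica 71*, 135–171.

Bai, J. and S. Ng (2023). Approximate factor models with weaker loadings. *Journal of Econometrics 235*, 1893–1916.

Baraniuk, R., M. Davenport, R. DeVore, and M. Wakin (2008). A simple proof of the restricted isometry property for random matrices. *Constructive Approximation 28*, 253–263.

Bickel, P. J., Y. Ritov, and A. B. Tsybakov (2009). Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics 37*, 1705–1732.

Chamberlain, G. and M. Rothschild (1983). Arbitrage, factor structure, and mean-variance analysis on large asset markets. *Econometrica 51*, 1281–1304.

Davis, C. and W. M. Kahan (1970). The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis 7*, 1–46.

Needell, D. and J. A. Tropp (2009). CoSaMP: Iterative signal recovery from incomplete and inaccurate samples. *Applied and Computational Harmonic Analysis 26*, 301–321.

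Rudelson, M. and R. Vershynin (2013). Hanson–Wright inequality and sub-gaussian concentration. *Electronic Communications in Probability 18*(82), 1–9.

Uematsu, Y., Y. Fan, K. Chen, J. Lv, and W. Lin (2019). SOFAR: Large-scale association network learning. *IEEE Transactions on Information Theory 65*. arXiv:1704.08349.

Uematsu, Y. and T. Yamagata (2023). Estimation of sparsity-induced weak factor models. *Journal of Business & Economic Statistics 41*, 213–227.

Vershynin, R. (2018). *High-Dimensional Probability: An Introduction with Applications in Data Science*. Cambridge University Press.

Wei, J. and Y. Zhang (2024). Can principal component analysis preserve the sparsity in factor loadings? arXiv:2305.05934.

Yang, D., Z. Ma, and A. Buja (2016). Rate optimal denoising of simultaneously sparse and low rank matrices. *Journal of Machine Learning Research 17*. arXiv:1405.0338.

Yu, Y., T. Wang, and R. J. Samworth (2015). A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika 102*, 315–323.

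---

# Supplementary Material

## A Proofs of the Main Results

### A.1 Proof of Theorem 1

*Proof.* Work on the events of Lemmas 1 and 3. Write $\mathbf B=\mathbf B^0$, and let $\mathbf F$ be the normalized factor matrix of Lemma 3, which is $\mathbf F^0$ itself under Assumption 1(b). Then $(\mathbf F,\mathbf B)$ is feasible. Put

$$
\mathbf W=\mathbf X-\mathbf F\mathbf B'=\mathbf E+(\mathbf F^0-\mathbf F)\mathbf B',\qquad\lambda=\eta/T^{1/2}.
$$

Since $\|(\mathbf F^0-\mathbf F)\mathbf B'\|_2\lesssim(N_1\ell_n)^{1/2}$ and $\lambda\ge c_0\ell_n^{1/2}$, inequality (4) gives, for some $a\lesssim\rho_n$,

$$
\|\mathbf W\mathbf v\|_2\le a\|\mathbf v\|_2+\lambda\|\mathbf v\|_1\quad\text{for all }\mathbf v\in\mathbb R^N. \tag{A.1}
$$

Choose the signs as in Lemma 2. With $\mathbf g_k=\widehat{\mathbf f}_k-\mathbf f_k$ and $\mathbf h_k=\widehat{\mathbf b}_k-\mathbf b_k$,

$$
\mathbf\Delta:=\widehat{\mathbf F}\widehat{\mathbf B}'-\mathbf F\mathbf B'=\sum_{k=1}^r\big(\widehat{\mathbf f}_k\mathbf h_k'+\mathbf g_k\mathbf b_k'\big).
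$$

The objective in (5) is no larger at $(\widehat{\mathbf F},\widehat{\mathbf B})$ than at $(\mathbf F,\mathbf B)$. Expanding $\|\mathbf W-\mathbf\Delta\|_{\mathrm F}^2$, we get

$$
\tfrac12\|\mathbf\Delta\|_{\mathrm F}^2\le\sum_{k=1}^r\Big\{\widehat{\mathbf f}_k'\mathbf W\mathbf h_k+\mathbf g_k'\mathbf W\mathbf b_k+\eta\big(\|\mathbf b_k\|_1-\|\widehat{\mathbf b}_k\|_1\big)\Big\}.
$$

Now $\|\widehat{\mathbf f}_k\|_2=T^{1/2}$, and $\mathbf b_k$ has at most $N_1$ nonzero entries. Therefore

$$
\begin{aligned}
\widehat{\mathbf f}_k'\mathbf W\mathbf h_k&\le aT^{1/2}\|\mathbf h_k\|_2+\eta\|\mathbf h_k\|_1,\\
\mathbf g_k'\mathbf W\mathbf b_k&\le(a+\lambda N_1^{1/2})\|\mathbf b_k\|_2\|\mathbf g_k\|_2,\\
\|\mathbf h_k\|_1+\|\mathbf b_k\|_1-\|\widehat{\mathbf b}_k\|_1&\le2N_1^{1/2}\|\mathbf h_k\|_2.
\end{aligned}
$$

The first two lines follow from (A.1). In the third, coordinate $i$ contributes zero if $b_{ik}=0$ and at most $2|h_{ik}|$ otherwise. Substituting these bounds and applying Lemma 2,

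$$
\tfrac12\|\mathbf\Delta\|_{\mathrm F}^2
\le(a+2\lambda N_1^{1/2})\sum_{k=1}^r\big(\|\mathbf b_k\|_2\|\mathbf g_k\|_2+T^{1/2}\|\mathbf h_k\|_2\big)
\le\frac{7r}{\delta}(a+2\lambda N_1^{1/2})\|\mathbf\Delta\|_{\mathrm F}.
$$

Thus $\|\mathbf\Delta\|_{\mathrm F}\lesssim a+\lambda N_1^{1/2}$. Lemma 2 and $\|\mathbf b_k\|_2\gtrsim N_r^{1/2}$ then give

$$
\|\mathbf\Delta\|_{\mathrm F}+N_r^{1/2}\|\widehat{\mathbf F}-\mathbf F\|_{\mathrm F}+T^{1/2}\|\widehat{\mathbf B}-\mathbf B\|_{\mathrm F}\lesssim a+\lambda N_1^{1/2}. \tag{A.2}
$$

The right side is $O(\rho_n)$, and replacing $\mathbf F$ by $\mathbf F^0$ changes the left side by $O((N_1\ell_n)^{1/2})$. This proves (7).

Finally, $\rho_n(N_r\wedge T)^{1/2}\le2(N_1T\ell_n)^{1/2}$, so (7) implies

$$
\|\widehat{\mathbf F}-\mathbf F^0\|_{\mathrm F}+\|\widehat{\mathbf B}-\mathbf B^0\|_{\mathrm F}
\lesssim\frac{\rho_n}{(N_r\wedge T)^{1/2}}
\le\frac{2(N_1T\ell_n)^{1/2}}{N_r\wedge T}
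=2\,\frac{N_r}{N_1}(N_1T)^{1/2}K_n. \tag{A.3}
$$

This is (2) with the additional factor $N_r/N_1$. □

### A.2 Proof of Theorem 2

*Proof.* Use $\|\mathbf v\|_1\le N^{1/2}\|\mathbf v\|_2$ in (4). Then (A.1) holds with $\lambda=\eta=0$ and $a\lesssim T^{1/2}+(N\ell_n)^{1/2}$. The derivation of (A.2) is unchanged, and the first claim follows as before. The bound in (A.3) acquires the extra term $\{N\ell_n/(N_r\wedge T)\}^{1/2}=(N_r/N_1)(N_1T)^{1/2}K_n\gamma_n$, which gives the second claim. □

## B Related Lemmas and the Proofs

**Lemma 1.** *Under Assumption 3, there is a constant $c_0$ such that* (4) *holds with probability at least $1-2e^{-2T}$.*

*Proof.* For fixed unit vectors $\mathbf u\in\mathbb R^T$ and $\mathbf v\in\mathbb R^N$,

$$
\mathbf u'\mathbf E\mathbf v=\sum_{j\ge0}\ \sum_{t,i}u_t(\mathbf\Phi_j'\mathbf v)_i\,\varepsilon_{t-j,i}.
$$

Independent centered variables satisfy $\|\sum_iY_i\|_{\psi_2}^2\lesssim\sum_i\|Y_i\|_{\psi_2}^2$ (Vershynin, 2018, Proposition 2.6.1). Hence the $j$th inner sum has $\psi_2$-norm $\lesssim\|\mathbf\Phi_j\|_2$. By the triangle inequality, $\|\mathbf u'\mathbf E\mathbf v\|_{\psi_2}\le M$ for a constant $M$. Markov's inequality gives $\mathbb P(|\mathbf u'\mathbf E\mathbf v|>3MT^{1/2})\le2e^{-9T}$.

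Let $m=N\wedge\lceil T/\ell_n\rceil$, so that $m\le T$ and $m\ell_n\le2T$. The unit sphere of $\mathbb R^d$ has a $1/4$-net of at most $9^d$ points, and the spectral norm of a matrix is at most twice the maximum of its bilinear form over two such nets (Vershynin, 2018, Corollary 4.2.13 and Section 4.4.1). Covering all submatrices $\mathbf E_I$ with $|I|=m$ takes at most $N^m9^{T+m}\le e^{7T}$ pairs $(\mathbf u,\mathbf v)$. With $c_0=6M$, the union bound shows that

$$
\max_{|I|=m}\|\mathbf E_I\|_2\le c_0T^{1/2}
$$

with probability at least $1-2e^{-2T}$.

On this event, take any unit vector $\mathbf u$. The $m$ entries of $\mathbf E'\mathbf u$ that are largest in absolute value have Euclidean norm at most $c_0T^{1/2}$. Each remaining entry, if there is one, is thus at most $c_0(T/m)^{1/2}\le c_0\ell_n^{1/2}$ in absolute value. Summing over the two groups separately gives $\mathbf u'\mathbf E\mathbf v\le c_0T^{1/2}\|\mathbf v\|_2+c_0\ell_n^{1/2}\|\mathbf v\|_1$ for every $\mathbf v$. Maximizing over $\mathbf u$ proves (4). □

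**Lemma 2.** *Let $(\mathbf F,\mathbf B)$ and $(\widehat{\mathbf F},\widehat{\mathbf B})$ be feasible, and put $\mathbf\Delta=\widehat{\mathbf F}\widehat{\mathbf B}'-\mathbf F\mathbf B'$. Suppose that the columns of $\mathbf B$ are nonzero and satisfy* (6)*, and that $\|\widehat{\mathbf b}_1\|_2\ge\dots\ge\|\widehat{\mathbf b}_r\|_2$. Then the sign of each pair $(\widehat{\mathbf f}_k,\widehat{\mathbf b}_k)$ can be chosen so that*

$$
\|\mathbf b_k\|_2\|\widehat{\mathbf f}_k-\mathbf f_k\|_2+T^{1/2}\|\widehat{\mathbf b}_k-\mathbf b_k\|_2\le(7/\delta)\|\mathbf\Delta\|_2.
$$

*Proof.* Write $\sigma_k=T^{1/2}\|\mathbf b_k\|_2$, $\mathbf u_k=T^{-1/2}\mathbf f_k$, $\mathbf v_k=\mathbf b_k/\|\mathbf b_k\|_2$, and

$$
\mathbf H=\begin{pmatrix}\mathbf 0&\mathbf F\mathbf B'\\ \mathbf B\mathbf F'&\mathbf 0\end{pmatrix},\qquad
\mathbf z_k=\frac1{\sqrt2}\begin{pmatrix}\mathbf u_k\\ \mathbf v_k\end{pmatrix}.
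$$

Define the hatted versions in the same way, completing the $\widehat{\mathbf v}_k$ to an orthonormal set if some $\widehat{\mathbf b}_k$ vanish. The eigenvalues of $\mathbf H$ are $\pm\sigma_1,\dots,\pm\sigma_r$ and zero, and $\mathbf H\mathbf z_k=\sigma_k\mathbf z_k$. The same holds with hats. By (6), $\sigma_k$ is simple and lies at distance at least $\delta\sigma_k$ from the other eigenvalues of $\mathbf H$. By Weyl's inequality, $|\widehat\sigma_k-\sigma_k|\le\|\widehat{\mathbf H}-\mathbf H\|_2=\|\mathbf\Delta\|_2$.

Choose the sign so that the angle $\theta$ between $\widehat{\mathbf z}_k$ and $\mathbf z_k$ is at most $\pi/2$. Then $\|\widehat{\mathbf z}_k-\mathbf z_k\|_2\le\sqrt2\sin\theta$. Expanding $\widehat{\mathbf z}_k$ in eigenvectors of $\mathbf H$ gives

$$
\delta\sigma_k\sin\theta\le\|(\mathbf H-\sigma_k\mathbf I)\widehat{\mathbf z}_k\|_2
=\|(\mathbf H-\widehat{\mathbf H})\widehat{\mathbf z}_k+(\widehat\sigma_k-\sigma_k)\widehat{\mathbf z}_k\|_2\le2\|\mathbf\Delta\|_2.
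$$

The quantity to be bounded equals

$$
\sigma_k\|\widehat{\mathbf u}_k-\mathbf u_k\|_2+\|\widehat\sigma_k\widehat{\mathbf v}_k-\sigma_k\mathbf v_k\|_2
\le2\sigma_k\|\widehat{\mathbf z}_k-\mathbf z_k\|_2+|\widehat\sigma_k-\sigma_k|
\le\Big(\frac{4\sqrt2}{\delta}+1\Big)\|\mathbf\Delta\|_2,
$$

and $4\sqrt2/\delta+1\le7/\delta$. □

**Lemma 3.** *Under Assumption 1, with probability at least $1-O((N\vee T)^{-\nu})$, there is a matrix $\mathbf F$ with $\mathbf F'\mathbf F=T\mathbf I_r$ and $\|\mathbf F-\mathbf F^0\|_{\mathrm F}\lesssim\ell_n^{1/2}$.*

*Proof.* In case (b), take $\mathbf F=\mathbf F^0$. In case (a), obtain $\mathbf F$ from an SVD of $\mathbf F^0$ by replacing each singular value $s_k$ with $T^{1/2}$. Then

$$
\|\mathbf F-\mathbf F^0\|_{\mathrm F}^2=\sum_k(s_k-T^{1/2})^2\le T^{-1}\sum_k(s_k^2-T)^2=T^{-1}\|\mathbf F^{0\prime}\mathbf F^0-T\mathbf I_r\|_{\mathrm F}^2.
$$

Since $\mathbb E\,\mathbf F^{0\prime}\mathbf F^0=T\mathbf I_r$, it suffices to show that each of the $r^2$ entries $\mathbf f_k^{0\prime}\mathbf f_l^0$ is within $O((T\ell_n)^{1/2})$ of its mean.

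We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1). If $\boldsymbol\zeta$ has independent centered entries and $\mathbf A$ is a fixed square matrix, then

$$
\mathbb P\big(|\boldsymbol\zeta'\mathbf A\boldsymbol\zeta-\mathbb E\,\boldsymbol\zeta'\mathbf A\boldsymbol\zeta|>x\big)
\le2\exp\Big\{-c\Big(\frac{x^2}{\|\mathbf A\|_{\mathrm F}^2}\wedge\frac{x}{\|\mathbf A\|_2}\Big)\Big\},
$$

where $c>0$ depends only on a bound for the $\psi_2$-norms of the entries.

Truncate the process at a finite lag and stack its innovations in $\boldsymbol\zeta$. The $k$th factor is then $\mathbf M_k\boldsymbol\zeta$, where $\mathbf M_k$ has $T$ rows and $\|\mathbf M_k\|_2\le\sum_j\|\mathbf\Psi_j\|_2$. The matrix $\mathbf A=\mathbf M_k'\mathbf M_l$ has $\|\mathbf A\|_2\lesssim1$ and rank at most $T$, so $\|\mathbf A\|_{\mathrm F}^2\lesssim T$. For $x=C(T\ell_n)^{1/2}$ with $C$ large, the probability above is at most $2e^{-\nu\ell_n}$, whatever the truncation lag. The truncated factors converge in mean square, so the same bound holds for $\mathbf f_k^{0\prime}\mathbf f_l^0$. □

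## C An Example with a Small Penalty

This section justifies Remark 1 and is not used in the proofs above. Take $r=1$ and $\alpha_1=\tau=2/3$, so that (3) holds. Let the nonzero loadings equal one, let the entries of $\mathbf f^0$ and $\mathbf E$ be independent standard normal, and set $\eta=(T\ell_n)^{1/2}/3$. Here (2) asserts that $\|\widehat{\mathbf f}-\mathbf f^0\|_2+\|\widehat{\mathbf b}-\mathbf b^0\|_2\lesssim\ell_n^{1/2}$.

When $r=1$, the loading vector in (5) is unconstrained. Hence $T\widehat{\mathbf b}=S(\mathbf X'\widehat{\mathbf f})$, where $S$ is entrywise soft thresholding at $\eta$, a 1-Lipschitz map. Let $J$ index the zeros of $\mathbf b^0$. Lemma 1 gives $\|\mathbf E\|_2\lesssim(N\ell_n)^{1/2}$, so (2) would imply

$$
\|S(\mathbf E_J'\mathbf f^0)\|_2\le T\|\widehat{\mathbf b}-\mathbf b^0\|_2+\|\mathbf E\|_2\|\widehat{\mathbf f}-\mathbf f^0\|_2\le N^{2/3+o(1)}.
$$

Given $\mathbf f^0$, however, the entries of $\mathbf E_J'\mathbf f^0$ are independent centered normal variables with variance $\|\mathbf f^0\|_2^2=T(1+o_p(1))$. Each exceeds $2\eta$ with conditional probability $N^{-2/9+o_p(1)}$, so $N^{7/9+o_p(1)}$ of them do. It follows that

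$$
\|S(\mathbf E_J'\mathbf f^0)\|_2\ge\eta N^{7/18+o_p(1)}=N^{13/18+o_p(1)}.
$$

Since $13/18>2/3$, the bound (2) fails for this penalty with probability tending to one.
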